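# A short proof of the convergence rates for common signal subspaces

Claude

*Autonomous unpublished manuscript*

Nekrutkin and Vasilinetc (2017, SII, v. 10, 27–32) estimated how accurately the Singular Value Decomposition of a block-Hankel matrix recovers the common signal subspace of a long multidimensional series. They treated oscillating, polynomial and increasing exponential signals, perturbed by oscillating or linear stationary noise, under growth conditions on the matrix dimensions.

We prove all six of their estimates, under the same or weaker assumptions, by a short self-contained argument. It needs no perturbation expansions and no results on random matrices.

The argument also improves the estimates for exponential signals, and it requires only two moments of the noise innovations instead of three.

**AMS 2000 subject classifications:** Primary 65G99, 65F30; secondary 65F15.

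**Keywords and phrases:** Signal subspace, Block-Hankel matrix, Principal angle, Linear process.

## 1. INTRODUCTION

Let $x_0,x_1,\ldots$ be a signal with values in $\mathbb R^m$, where $m$ is fixed. Given the length $N$, choose $L=L(N)$ and put $K=N-L+1$. The coordinates of the signal produce the matrices
$$
\mathbf H_k=\big(x^{(k)}_{i+j}\big)_{0\le i<L,\;0\le j<K},\qquad \mathbf H=(\mathbf H_1:\ldots:\mathbf H_m).
$$
The column space of $\mathbf H$ is the *signal subspace*. We write $d$ for its dimension and $\mathbf P$ for the orthogonal projector onto it.

A noise series $e_0,e_1,\ldots$ gives a matrix $\mathbf E$ by the same rule, and only $\mathbf H(\delta)=\mathbf H+\delta\mathbf E$ is observed. Let $\mathbf P(\delta)$ be the orthogonal projector onto the span of $d$ leading left singular vectors of $\mathbf H(\delta)$, with ties broken arbitrarily. The problem is to bound the spectral norm
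$$
\Delta(\delta)=\|\mathbf P(\delta)-\mathbf P\|
$$
as $N\to\infty$. This norm is the sine of the largest principal angle between the two subspaces.

The main result of Nekrutkin and Vasilinetc [1, Propositions 3.1–3.3] gives such bounds for three kinds of signals and two kinds of noise, when all $\mathbf H_k$ have the same column space. Its proof rests on three ingredients, and we replace each of them.

1. The angle is estimated in [1] through the results of [2], which come from Kato's perturbation series. We use one inequality that follows directly from the equations for singular vectors.
2. The asymptotics of both extreme positive eigenvalues of $\mathbf H\mathbf H^{\mathrm T}$ are obtained in [1] from auxiliary limit matrices, with the calculations omitted. For polynomial and exponential signals we need only a lower bound for the smallest one, and we read it off a single $d\times d$ matrix. For oscillating series a geometric sum is enough.
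3. The norm of a random Hankel matrix is bounded in [1] by quoting [3]. We prove the bound from one exponential moment. Convexity takes care of the dependence in the noise, so there is no truncation, symmetrization or chaining.

Several of the ideas are known. The perturbation inequality is a form of Wedin's theorem [4], and (2.1) below appears, with constant 2, in [5]. Combining Wedin's theorem with Vandermonde factorizations is standard in spectral estimation; see, for example, [6].

The reduction of random Toeplitz and Hankel norms to trigonometric sums is used by Meckes [7]. Adamczak [8] obtained the almost sure order $\sqrt{N\ln N}$ for Toeplitz matrices with centered i.i.d. entries of finite variance, using entropy bounds and Talagrand's inequality. Related bounds for periodograms go back to [9]. The device of subtracting a sum of squares in the exponent is taken from the theory of self-normalized sums [10, 11]. What we add is the short route through steps 2 and 3, and the resulting complete proof.

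Section 2 contains four lemmas. Section 3 deduces the estimates and compares them with those of [1].

## 2. ANGLES AND EXTREME SINGULAR VALUES

Let $\sigma_k(\mathbf A)$ denote the $k$-th largest singular value of $\mathbf A$, and put $\sigma=\sigma_d(\mathbf H)$. We use the following textbook facts.

- Singular values do not increase when we pass to a submatrix or multiply by a matrix of norm at most 1.
- $|\sigma_k(\mathbf A+\mathbf B)-\sigma_k(\mathbf A)|\le\|\mathbf B\|$.
- Orthogonal projectors of equal rank satisfy $\|\mathbf P'-\mathbf P\|=\|(\mathbf I-\mathbf P)\mathbf P'\|$.

### 2.1 A general inequality

**Lemma 2.1.** *Let $\mathbf H$ and $\mathbf E$ be any real matrices of the same size, with $\operatorname{rank}\mathbf H=d\ge1$.*

*1. For every $\delta$,*
$$
\Delta(\delta)\le 3|\delta|\,\|\mathbf E\|/\sigma. \tag{2.1}
$$

*2. If $|\delta|\,\|\mathbf E\|<\sigma$, then*
$$
\Delta(\delta)\le\frac{2|\delta|\max\big(\|\mathbf H^{\mathrm T}\mathbf E\|,\|\mathbf H\mathbf E^{\mathrm T}\|\big)}{\sigma\,(\sigma-|\delta|\,\|\mathbf E\|)}. \tag{2.2}
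$$

*Proof.* Replacing $\mathbf E$ by $\delta\mathbf E$, we may take $\delta=1$. Let $\mathbf U,\mathbf V$ consist of $d$ leading left and right singular vectors of $\mathbf H+\mathbf E$, so that
$$
(\mathbf H+\mathbf E)\mathbf V=\mathbf U\Sigma,\qquad(\mathbf H+\mathbf E)^{\mathrm T}\mathbf U=\mathbf V\Sigma
$$
with diagonal $\Sigma$. Let $\mathbf Q$ be the orthogonal projector onto the row space of $\mathbf H$, and put
$$
\rho=\max\big(\|\mathbf P\mathbf E\|,\|\mathbf E\mathbf Q\|\big),\qquad 
s=\max\big(\|(\mathbf I-\mathbf P)\mathbf U\|,\|(\mathbf I-\mathbf Q)\mathbf V\|\big).
$$
Then $\Delta(1)\le s\le1$ and $\sigma_d(\Sigma)\ge\sigma_d\big(\mathbf P(\mathbf H+\mathbf E)\big)\ge\sigma-\rho$. Since $(\mathbf I-\mathbf P)\mathbf U\Sigma=(\mathbf I-\mathbf P)\mathbf E\mathbf V$, we have
$$
(\sigma-\rho)\|(\mathbf I-\mathbf P)\mathbf U\|\le\|\mathbf E\mathbf V\|
\le\|\mathbf E\mathbf Q\mathbf V\|+\|\mathbf E(\mathbf I-\mathbf Q)\mathbf V\|\le\rho+\|\mathbf E\|s .
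$$
Transposition gives the same bound for $(\sigma-\rho)\|(\mathbf I-\mathbf Q)\mathbf V\|$. As $\rho s\le\rho$, it follows that
$$
\sigma s\le2\rho+\|\mathbf E\|s. \tag{2.3}
$$
The right-hand side is at most $3\|\mathbf E\|$, which proves (2.1).

For all vectors $y,y'$ we have $\sigma\|\mathbf Py\|\le\|\mathbf H^{\mathrm T}y\|$ and $\sigma\|\mathbf Qy'\|\le\|\mathbf Hy'\|$. Hence $\sigma\rho\le\max(\|\mathbf H^{\mathrm T}\mathbf E\|,\|\mathbf H\mathbf E^{\mathrm T}\|)$, and (2.3) gives (2.2). □

### 2.2 Examples: block-Hankel matrices of signals and noise

We begin with the oscillating series
$$
x_n=\sum_{l=1}^{r}A_l\cos(2\pi\omega_ln), \tag{2.4}
$$
$$
e_n=\sum_{l=1}^{r'}B_l\cos(2\pi\nu_ln). \tag{2.5}
$$
Here $A_l,B_l\in\mathbb R^m$ are nonzero vectors. Within each sum the frequencies are distinct and belong to $(0,1/2)$.

**Lemma 2.2.** *Let $\min(L,K)\to\infty$.*

*1. For the series (2.4), $d=2r$ for large $N$ and $\sigma/\sqrt{LK}\to\frac12\min_l\|A_l\|$. For the series (2.5), $\|\mathbf E\|/\sqrt{LK}\to\frac12\max_l\|B_l\|$.*

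*2. If (2.4) and (2.5) have no common frequency, then $\|\mathbf H^{\mathrm T}\mathbf E\|=O(K)$ and $\|\mathbf H\mathbf E^{\mathrm T}\|=O(L)$.*

*Proof.* For $|z|=1$ consider the unit vector $w_M(z)=M^{-1/2}(1,z,\ldots,z^{M-1})^{\mathrm T}$. Summing a geometric progression gives
$$
|w_M(z)^*w_M(z')|\le\frac{2}{M|z-z'|},\qquad z\ne z'. \tag{2.6}
$$
Write $x_n=\sum_zg_zz^n$, where $z$ runs over the $2r$ distinct points $\exp(\pm2\pi\mathrm i\omega_l)$ and $g_z=A_l/2$. Then
$$
\mathbf H=\sqrt{LK}\;\mathbf X\mathbf D\mathbf Y^{\mathrm T},\qquad\mathbf D=\operatorname{diag}(\|g_z\|),
$$
where $\mathbf X$ has columns $w_L(z)$ and $\mathbf Y$ has columns $(g_z/\|g_z\|)\otimes w_K(z)$. Likewise, $\mathbf E=\sqrt{LK}\,\mathbf X_1\mathbf D_1\mathbf Y_1^{\mathrm T}$.

1. By (2.6), $\mathbf X^*\mathbf X\to\mathbf I$ and $\mathbf Y^*\mathbf Y\to\mathbf I$. Thus $\mathbf X$ and $\mathbf Y$ differ by $o(1)$ in norm from matrices with orthonormal columns. So the positive singular values of $\mathbf H/\sqrt{LK}$ tend to the diagonal entries of $\mathbf D$. The same applies to $\mathbf E$.

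2. By (2.6), $\|\mathbf X^*\mathbf X_1\|=O(1/L)$ and $\|\mathbf Y^*\mathbf Y_1\|=O(1/K)$. Substitute the two factorizations into $\mathbf H^{\mathrm T}\mathbf E=\mathbf H^*\mathbf E$ and $\mathbf H\mathbf E^{\mathrm T}=\mathbf H\mathbf E^*$. □

Next we take the polynomial and exponential signals
$$
x_n=\sum_{l=0}^{p}A_ln^l, \tag{2.7}
$$
$$
x_n=\sum_{l=1}^{p}A_la_l^n,\qquad a_1>\ldots>a_p>1. \tag{2.8}
$$
In both cases $p\ge1$. We assume that all coordinates of $A_p$ in (2.7), and of every $A_l$ in (2.8), are nonzero.

**Lemma 2.3.** *The following assertions hold for large $N$ with a constant $c>0$.*

*1. For the signal (2.7), if $L/N\to\alpha\in(0,1)$, then $d=p+1$ and $\sigma\ge cN^{p+1}$.*

*2. For the signal (2.8), if $\min(L,K)\ge p$, then $d=p$ and $\sigma\ge c\,a_p^N$.*

*Proof.* 1. The columns of $\mathbf H$ are polynomials of degree at most $p$ in the row index, so $\operatorname{rank}\mathbf H\le p+1$.

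Put $h=\lfloor\min(L,K)/(p+1)\rfloor$, so that $h\asymp N$. Take the indicator vectors of the blocks $\{ih,\ldots,ih+h-1\}$, $0\le i\le p$, and divide them by $\sqrt h$. Regarded as vectors in $\mathbb R^L$ and in $\mathbb R^K$, they form matrices $\mathbf X$ and $\mathbf Y$ with orthonormal columns. Then
$$
\mathbf T:=\mathbf X^{\mathrm T}\mathbf H_1\mathbf Y=\big(q(i+j)\big)_{i,j=0}^p,\qquad q(t)=\frac1h\sum_{u,v=0}^{h-1}x^{(1)}_{th+u+v}.
$$
In particular, $\|\mathbf T\|=O(N^{p+1})$. The function $q$ is a polynomial of degree $p$ with leading coefficient $\gamma=A_p^{(1)}h^{p+1}$.

Write $\partial q(t)=q(t+1)-q(t)$. Taking successive differences of rows and of columns preserves the determinant and turns $\mathbf T$ into the matrix $(\partial^{i+j}q(0))$. Its entries vanish for $i+j>p$ and equal $p!\,\gamma$ for $i+j=p$. Therefore
$$
\sigma_{p+1}(\mathbf H)\ge\sigma_{p+1}(\mathbf T)\ge\frac{|\det\mathbf T|}{\|\mathbf T\|^{p}}=\frac{|p!\,\gamma|^{p+1}}{\|\mathbf T\|^p}\ge cN^{p+1}.
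$$

2. The columns of $\mathbf H$ lie in the span of the $p$ vectors $(a_l^i)_{0\le i<L}$, so $\operatorname{rank}\mathbf H\le p$. The lower right $p\times p$ corner of $\mathbf H_1$ equals
$$
\mathbf W\operatorname{diag}\big(A_l^{(1)}a_l^{N+1-2p}\big)\mathbf W^{\mathrm T},\qquad\mathbf W=(a_l^i)_{0\le i<p,\;1\le l\le p}.
$$
The Vandermonde matrix $\mathbf W$ is invertible and does not depend on $N$. Hence $\sigma_p(\mathbf H)\ge c\,a_p^N$. □

The last example is the linear stationary noise
$$
e_n^{(k)}=\sum_{j=-\infty}^{\infty}b_j^{(k)}\epsilon^{(k)}_{n+j},\qquad\beta:=\sum_{k=1}^m\sum_j|b_j^{(k)}|<\infty. \tag{2.9}
$$
For each $k$, the variables $\epsilon_n^{(k)}$, $n\in\mathbb Z$, are i.i.d. with mean 0 and variance 1. The dependence between different coordinates is arbitrary.

**Lemma 2.4.** *For the noise (2.9), with probability 1,*
$$
\limsup_{N\to\infty}\;\max_{1\le L\le N}\frac{\|\mathbf E\|}{\sqrt{N\ln N}}\le5\sqrt2\,\beta .
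$$

*Proof.* The norm of $\mathbf E$ is at most the sum of the norms of its blocks. By this and homogeneity, we may assume that $m=1$ and $\sum_j|b_j|=1$. Sums over $n$ below run from $0$ to $N-1$.

Put $f(z)=\sum_ne_nz^n$. Fourier inversion gives $e_{i+j}=N^{-1}\sum_{z^N=1}z^{-i}f(z)z^{-j}$ for $0\le i+j<N$. So, for every $L$, the matrix $\mathbf E$ is a submatrix of $\mathbf F\operatorname{diag}(f(z))\mathbf F^{\mathrm T}$, where $\mathbf F$ is the unitary Fourier matrix of order $N$. Hence
$$
\|\mathbf E\|\le\max_{z^N=1}|f(z)|\le\sqrt2\,\max_{(c_n)\in\mathcal C_N}\sum_nc_ne_n. \tag{2.10}
$$
Here $\mathcal C_N$ consists of the sequences $\pm(\operatorname{Re}z^n)$ and $\pm(\operatorname{Im}z^n)$ with $z^N=1$. There are at most $4N$ of them, and $|c_n|\le1$.

For all real $u$,
$$
\exp(u-u^2)\le1+u+u^2. \tag{2.11}
$$
Indeed, for $|u|\le1$ even $\exp(u)$ satisfies this bound, while for $|u|\ge1$ the number 1 lies between the two sides.

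Fix $(c_n)\in\mathcal C_N$, put $t=\sqrt{(\ln N)/N}$, and define
$$
S_j=\sum_n\big(t\,c_n\operatorname{sgn}(b_j)\,\epsilon_{n+j}-t^2\epsilon_{n+j}^2\big),\qquad\eta_n=\sum_j|b_j|\,\epsilon_{n+j}^2 .
$$
The terms of $S_j$ are independent, so (2.11) gives $\mathbb E\exp(S_j)\le(1+t^2)^N\le N$. Now form the convex combination
$$
S=\sum_j|b_j|S_j=t\sum_nc_ne_n-t^2\sum_n\eta_n .
$$
The series over $j$ converge absolutely in $L^1$, and hence almost surely. By convexity, $\mathbb E\exp(S)\le\sum_j|b_j|\,\mathbb E\exp(S_j)\le N$. Markov's inequality then yields $\mathbb P(S>4\ln N)\le N^{-3}$.

Since $\sum_N4N\cdot N^{-3}<\infty$, the Borel–Cantelli lemma shows that almost surely, for all large $N$ and all $(c_n)\in\mathcal C_N$,
$$
\sum_nc_ne_n\le\sqrt{N\ln N}\,\Big(4+\frac1N\sum_n\eta_n\Big).
$$
By Birkhoff's ergodic theorem, the averages of the shifts of an integrable function of an i.i.d. sequence converge almost surely to its mean. Thus $N^{-1}\sum_n\eta_n\to\mathbb E\eta_0=1$, and (2.10) completes the proof. □

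## 3. ON THE EXTRACTION OF THE COMMON SUBSPACE

The three propositions below are numbered as their counterparts in [1]. A formula $\Delta(\delta)=|\delta|\,O(\varepsilon_N)$ means that $\Delta(\delta)\le C|\delta|\varepsilon_N$ for $N\ge N_0$, where $C$ and $N_0$ do not depend on $\delta$ in the stated range. For random noise, $C$ is deterministic and $N_0$ may be random.

**Proposition 3.1.** *Let the signal be (2.4), and let $\min(L,K)\to\infty$.*

*1. Let the noise be (2.5), with no frequency in common with the signal. Put $\delta_0=\min_l\|A_l\|/\max_l\|B_l\|$ and fix any $\delta_1\in(0,\delta_0)$. Then for $|\delta|\le\delta_1$,*
$$
\Delta(\delta)=|\delta|\,O\big(1/\min(L,K)\big).
$$

*2. For the noise (2.9), with probability 1 and for all $\delta$,*
$$
\Delta(\delta)=|\delta|\,O\big(\sqrt{N\ln N}/\sqrt{LK}\big).
$$

*Proof.* 1. By Lemma 2.2, $\sigma\asymp\sqrt{LK}$ and $\|\mathbf E\|/\sigma\to1/\delta_0$. So for large $N$ the bound (2.2) applies, and its denominator is at least a constant multiple of $LK$. Its numerator is $|\delta|\,O(\max(L,K))$ by the same lemma.

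2. Insert $\sigma\asymp\sqrt{LK}$ and Lemma 2.4 into (2.1). □

**Proposition 3.2.** *Let the signal be (2.7), and let $L/N\to\alpha\in(0,1)$.*

*1. For the noise (2.5) and all $\delta$, $\;\Delta(\delta)=|\delta|\,O(N^{-p})$.*

*2. For the noise (2.9), with probability 1 and for all $\delta$, $\;\Delta(\delta)=|\delta|\,O\big(\sqrt{\ln N}\,N^{-p-1/2}\big)$.*

*Proof.* Apply (2.1) with $\sigma\ge cN^{p+1}$ from Lemma 2.3. In the first case the entries of $\mathbf E$ are bounded, so $\|\mathbf E\|=O(\sqrt{LK})=O(N)$. In the second case use Lemma 2.4. □

**Proposition 3.3.** *Let the signal be (2.8), and let $\min(L,K)\ge p$.*

*1. For the noise (2.5) and all $\delta$, $\;\Delta(\delta)=|\delta|\,O\big(\sqrt{LK}\,a_p^{-N}\big)$.*

*2. For the noise (2.9), with probability 1 and for all $\delta$, $\;\Delta(\delta)=|\delta|\,O\big(\sqrt{N\ln N}\,a_p^{-N}\big)$.*

*Proof.* Apply (2.1) with $\sigma\ge c\,a_p^N$ from Lemma 2.3 and the same two bounds for $\|\mathbf E\|$. □

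**Remark 3.1.** With $m=2$, these statements contain Propositions 3.1–3.3 of [1]. The formulations differ in three ways.

1. In [1] each coordinate of the oscillating noise has its own list of frequencies, with amplitudes $b_i$ and $c_i$ respectively. Collecting equal frequencies gives the form (2.5), since the vectors $B_l$ may have zero coordinates. Moreover, $\max_l\|B_l\|\le\sum|b_i|+\sum|c_i|$. So $\delta_0$ has a positive lower bound depending only on the amplitudes, as [1] requires.

2. For random noise, [1] also assumes a finite third moment of the innovations and the normalization $\sum_j(b_j^{(k)})^2=1$. Neither is needed here.

3. For exponential signals, [1] assumes $\tau=a_1/a_p^2<1$ and $\min(L,K)\to\infty$, and obtains the rates $\sqrt{LK}\,\tau^N$ and $N\sqrt{\ln N}\,\tau^N$. Both follow from Proposition 3.3, because $1/a_p\le\tau$. This inequality is strict for $p>1$, and our proof needs no restriction on $\tau$.

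**Remark 3.2.** The number $\delta_0$ in Proposition 3.1 cannot be increased. Indeed, in the setting of its first assertion, suppose that $\Delta(\delta)\to0$ for some fixed real $\delta$. Lemma 2.2 gives $\|\mathbf H(\delta)\|=O(\sqrt{LK})$ and $\|\mathbf P\mathbf E\|\le\|\mathbf H^{\mathrm T}\mathbf E\|/\sigma=o(\sqrt{LK})$. Hence, in norm,
$$
\mathbf P(\delta)\mathbf H(\delta)=\mathbf H+o(\sqrt{LK}),\qquad(\mathbf I-\mathbf P(\delta))\mathbf H(\delta)=\delta\mathbf E+o(\sqrt{LK}).
$$
By the definition of $\mathbf P(\delta)$, the $d$-th singular value of the first matrix is at least the norm of the second. Dividing by $\sqrt{LK}$ and passing to the limit gives $|\delta|\le\delta_0$.

The statement in [1] leaves its threshold unspecified. The value printed in its proof equals $\delta_0^2/4$ in our notation. That range is covered by ours when $\delta_0\le4$, and the argument above shows that it is too large when $\delta_0>4$.
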